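# Norms with Nonexpansive Reflected Resolvents, with Applications to Operator Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peaceman–Rachford and Douglas–Rachford splitting rest on the nonexpansiveness of reflected resolvents. For Lipschitz monotone operators and small step sizes, this property is known for Euclidean norms and, by an unrelated argument, for weighted $\ell_1$ and $\ell_\infty$ norms. We ask which norms have it. We prove that it holds whenever the squared norm is piecewise linear-quadratic, and that it fails for every other semialgebraic norm. Among semialgebraic norms, the same property of the forward step characterizes the polyhedral ones. Both converses are false without the semialgebraic hypothesis. As applications, we extend the two splitting methods to all piecewise linear-quadratic norms, and we find the order of the best contraction factors of the forward step and Cayley methods for every semialgebraic norm.

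## I. Introduction

Monotone operator theory turns the search for a zero into the iteration of a nonexpansive map. Davydov, Jafarpour, Proskurnikov, and Bullo [1], [2] carried this program from inner-product spaces to weighted $\ell_1$ and $\ell_\infty$ norms, defining monotonicity through the logarithmic norm. Their definition makes sense for every norm, and the resolvent $\mathsf J_{\alpha\mathsf F}$ is always nonexpansive. Their splitting methods also need nonexpansiveness of the forward step $\mathsf{Id}-\alpha\mathsf F$ or of the reflected resolvent $\mathsf R_{\alpha\mathsf F}$. For this they use the explicit formulas for the $\ell_1$ and $\ell_\infty$ log norms.

*Problem description and motivation:* For which norms is $\mathsf R_{\alpha\mathsf F}$ nonexpansive for every monotone $\ell$-Lipschitz operator $\mathsf F$, once $\alpha\ell$ is small enough?

Two mechanisms are known. For a Euclidean norm, one expands the square [3]. For the $\ell_1$ and $\ell_\infty$ norms, one shows that the forward step is nonexpansive and writes $\mathsf R_{\alpha\mathsf F}=(\mathsf{Id}-\alpha\mathsf F)\circ\mathsf J_{\alpha\mathsf F}$ [1]. The reflected resolvent is also a step of the implicit midpoint rule, and the contractivity theory of such methods in general norms likewise starts from a nonexpansive forward step [4], [5]. Neither mechanism applies to a norm such as $(\|x\|_2^2+\|x\|_\infty^2)^{1/2}$.

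For the forward step, the closest earlier work concerns cones. Schneider and Vidyasagar [6] showed that a cross-positive matrix on a polyhedral cone becomes positive after adding a multiple of the identity. Gritzmann, Klee, and Tam [7] showed that this fails for smooth or strictly convex cones in dimension at least three, yet holds for some nonpolyhedral cones. For arbitrary norms and condition number $\kappa$, the forward step achieves the contraction factor $1-\Omega(\kappa^{-2})$ [8], and the extragradient method achieves the convergence factor $1-\Omega(\kappa^{-3/2})$ [9]. We know of no earlier classification of norms for either the forward step or the reflected resolvent under a step size restriction.

*Contributions:* First, we prove that reflected resolvents are nonexpansive for small steps whenever the squared norm is piecewise linear-quadratic (Theorem 7). This class contains the Euclidean and polyhedral norms, and it is closed under duality and $\ell_2$-sums. The proof uses a decomposition, by scale, of affine functions that are almost nonnegative on a union of polytopes.

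Second, we prove that no other semialgebraic norm has this property, and that the only semialgebraic norms with nonexpansive forward steps are polyhedral (Theorem 10). In each case a single monotone matrix witnesses the failure. A planar example shows that the semialgebraic hypothesis cannot be dropped.

Third, we show that semialgebraic norms exhibit exactly three regimes of contraction factors (Table I). We also obtain convergence of Peaceman–Rachford and Douglas–Rachford splitting for all piecewise linear-quadratic norms.

## II. Preliminaries

### A. Notations

We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, and also write $\|\cdot\|$ for the induced matrix norm. The standard inner product and its norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Distances and closed balls $B(z,r)$ are Euclidean. Polyhedra are closed and convex, and polytopes are bounded polyhedra. A map is nonexpansive if its Lipschitz constant is at most one. The letter $C$ denotes positive constants that may change from line to line.

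### B. Log Norms and Monotone Operators

Let $Q=\frac12\|\cdot\|^2$. The graph of its subdifferential is
$$\Gamma=\{(x,f)\mid \langle x,f\rangle=\|x\|^2=\|f\|_*^2\},$$
and $\Gamma_1$ denotes the subset where $\|x\|=1$. By convexity of $Q$, any two points of $\Gamma$ satisfy
$$\langle x-x',f-f'\rangle\ge0. \tag{1}$$
The log norm $\mu(A)=\lim_{h\to0^+}(\|I+hA\|-1)/h$ satisfies Lumer's formula $\mu(A)=\max_{(x,f)\in\Gamma_1}\langle Ax,f\rangle$ [10].

**Definition 1 (Monotone operator [1]).** A continuously differentiable map $\mathsf F:\mathbb R^n\to\mathbb R^n$ is *monotone with parameter* $c\ge0$ if $-\mu(-D\mathsf F(x))\ge c$ for all $x$. It is *strongly monotone* if $c>0$.

Thus a matrix $A$ is monotone with parameter $c$ exactly when
$$\langle Ax,f\rangle\ge c\|x\|^2\qquad\text{for all }(x,f)\in\Gamma. \tag{2}$$
For monotone $\mathsf F$ and $\alpha>0$, the resolvent $\mathsf J_{\alpha\mathsf F}=(\mathsf{Id}+\alpha\mathsf F)^{-1}$ is defined everywhere and is nonexpansive [2, Theorem 17 and Lemma 22]. The reflected resolvent is $\mathsf R_{\alpha\mathsf F}=2\mathsf J_{\alpha\mathsf F}-\mathsf{Id}$. For a matrix, $\mathsf R_A=(I-A)(I+A)^{-1}$.

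**Lemma 2 (Reduction to matrices).** *Let $\mathsf F$ be $\ell$-Lipschitz and monotone with parameter $c$. Then*
$$\operatorname{Lip}(\mathsf{Id}-\alpha\mathsf F)\le\sup_A\|I-\alpha A\|,\qquad \operatorname{Lip}(\mathsf R_{\alpha\mathsf F})\le\sup_A\|\mathsf R_{\alpha A}\|,$$
*where $A$ ranges over the matrices satisfying (2) and $\|A\|\le\ell$.*

*Proof.* We have $\mathsf F(x)-\mathsf F(x')=A(x-x')$, where $A$ is the average of $D\mathsf F$ over $[x',x]$. Averaging preserves both conditions on $A$. It remains to note that $\mathsf R_{\alpha\mathsf F}$ sends $x+\alpha\mathsf F(x)$ to $x-\alpha\mathsf F(x)$. ∎

### C. Three Classes of Norms

**Definition 3.** The norm is

1. *polyhedral* if its unit ball is a polytope;
2. *piecewise linear-quadratic (PLQ)* if $\mathbb R^n$ is a finite union of polyhedra on each of which $Q$ is a polynomial of degree at most two;
3. *semialgebraic* if its unit ball is a semialgebraic set.

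Each class is contained in the next.

**Example 4.** Euclidean norms are PLQ. So is every norm of the form $(\sum_j\|L_jx\|_{(j)}^2)^{1/2}$ with matrices $L_j$ and PLQ norms $\|\cdot\|_{(j)}$. This covers $(\|x\|_2^2+\|x\|_\infty^2)^{1/2}$ and the $\ell_2$-sums of $\ell_1$ or $\ell_\infty$ blocks. The Euclidean norm of the $k$ entries of largest modulus is PLQ, and duals of PLQ norms are PLQ [11, Theorem 11.14].

For $n\ge2$, the norm $\|x\|_1+\|x\|_2$ and the $\ell_p$ norms with rational $p\notin\{1,2\}$ are semialgebraic but not PLQ.

We use the proximal map $P=(\mathsf{Id}+\partial Q)^{-1}$. By Moreau's theorem [12, Section 31], $u\mapsto(P(u),u-P(u))$ is a bijection from $\mathbb R^n$ onto $\Gamma$. Moreover, $P$ is $1$-Lipschitz for $|\cdot|$ and is the gradient of a convex function $E$ with $E(0)=0$. Since $P$ is homogeneous of degree one,
$$E(u)=\tfrac12\langle u,P(u)\rangle. \tag{3}$$

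**Proposition 5 (Known tools).**

*(i) [13] For every matrix $M$ there is a constant $H$ such that $\operatorname{dist}(x,\{y\mid My\le b\})\le H|(Mx-b)_+|$ for all $x$ and all $b$ for which the set is nonempty.*

*(ii) [12, Theorem 16.4] An affine minorant of a finite sum of real-valued convex functions on $\mathbb R^d$ is a sum of affine minorants of the summands.*

*(iii) [11, Proposition 12.30] The norm is PLQ if and only if $\mathbb R^n$ is a finite union of polyhedra on each of which $P$ is affine.*

*(iv) [14] A semialgebraic set has finitely many connected components. A semialgebraic map on an open set is analytic on a dense open semialgebraic subset. A semialgebraic family of nonempty sets has a semialgebraic selection.*

*(v) (Puiseux's theorem with a parameter [15]) Let $h$ be bounded and semialgebraic on $T\times{]0,1[}$, where $T$ is an open interval. For some integer $m\ge1$ and open subinterval $T'$, the function $h(t,s^m)$ extends analytically across $T'\times\{0\}$.*

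In (v), either the extension vanishes identically or, after shrinking $T'$, it is a power of $s$ times a nonvanishing analytic function. Hence, for a suitable subinterval $T'$ and some $s_0>0$,
$$|\partial_th|\le C|h|\qquad\text{on }T'\times{]0,s_0[}. \tag{4}$$

## III. Norms with Nonexpansive Steps

### A. The Forward Step

The following lemma is the analogue for norms of the result in [6].

**Lemma 6 (Forward step for polyhedral norms).** *For a polyhedral norm there is $\beta>0$ with the following property. If $\mathsf F$ is $\ell$-Lipschitz and monotone with parameter $c\ge0$, then $\operatorname{Lip}(\mathsf{Id}-\alpha\mathsf F)\le1-\alpha c$ for all $\alpha\in{]0,\beta/\ell]}$.*

*Proof.* Let $x$ and $f$ range over the vertices of the unit ball and of the dual unit ball. Let $2\beta$ be the least positive value of $1-\langle x,f\rangle$. For $A$ as in Lemma 2,
$$\|I-\alpha A\|=\max_{x,f}\langle x-\alpha Ax,f\rangle\le\max\{1-\alpha c,\;1-2\beta+\alpha\ell\}=1-\alpha c.\qquad∎$$

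### B. The Reflected Resolvent

**Theorem 7 (Reflected resolvent for PLQ norms).** *For a PLQ norm there is $\beta>0$ with the following property. If $\mathsf F$ is $\ell$-Lipschitz and monotone with parameter $c\ge0$, then*
$$\operatorname{Lip}(\mathsf R_{\alpha\mathsf F})\le\frac{2-\alpha c}{2+\alpha c}\le1\qquad\text{for all }\alpha\in{]0,\beta/\ell]}.$$

Linearizing (2) produces an affine function that is nonnegative on $\Gamma$ up to a quadratic error. The next two lemmas remove this error by splitting the function into pieces, each exactly nonnegative at its own scale.

**Lemma 8 (Reflection in a polytope).** *For polytopes $X,X'$ there are $C,a_0>0$ with the following property. If $p\in X$, $0<a\le a_0$, and $\operatorname{dist}(p,X')\le a$, then some $q\in X'$ satisfies $|q-p|\le Ca$ and $2p-q\in X$.*

*Proof.* Write $X=\{h_1\ge0,\dots,h_k\ge0\}$ with $h_i$ affine and $|\nabla h_i|=1$. For an index set $\mathcal I$, let $X'_{\mathcal I}=X'\cap\{h_i=0,\ i\in\mathcal I\}$.

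By compactness and Proposition 5(i), there are $t_0>0$ and $H\ge2$ such that the following holds for all $\mathcal I$ and all $t\le t_0$. If $\operatorname{dist}(p,X')\le t$ and $|h_i(p)|\le t$ for $i\in\mathcal I$, then $X'_{\mathcal I}$ is nonempty and has a point within $Ht$ of $p$.

Set $a_0=H^{-k}t_0$. For at least one $t\in\{a,Ha,\dots,H^ka\}$, none of the $k$ numbers $h_i(p)$ lies in $]t,Ht]$. Take $\mathcal I=\{i\mid h_i(p)\le t\}$ and $q\in X'_{\mathcal I}$ with $|q-p|\le Ht$. For $i\in\mathcal I$ we have $h_i(2p-q)=2h_i(p)\ge0$. For the other indices, $h_i(2p-q)\ge h_i(p)-Ht>0$. ∎

**Lemma 9 (Decomposition by scale).** *Let $\Sigma\subset\mathbb R^d$ be a finite union of polytopes. There is $C$, depending only on $\Sigma$, with the following property. Let $z\in\Sigma$ and $0<r\le1$, and let $\Lambda$ be affine with*
$$|\nabla\Lambda|\le1,\qquad\Lambda(p)\ge-|p-z|^2-r^2\quad\text{for all }p\in\Sigma. \tag{5}$$
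*Put $r_j=2^jr$, and let $J$ be the largest index with $r_J\le1$. Then there are affine functions $\Lambda_0,\dots,\Lambda_J$ such that*
$$\sum_j\Lambda_j=\Lambda+Cr^2,\qquad|\nabla\Lambda_j|\le Cr_j,\qquad\Lambda_j\ge0\ \text{ on }\Sigma\cap B(z,r_j).$$

*Proof.* Let $K_j=\operatorname{conv}(\Sigma\cap B(z,r_j))$. We show that every $m\in\mathbb R^d$ satisfies
$$\Lambda(m)\ge-C\rho^2,\qquad\text{where }\rho^2:=r^2+\sum_{j=0}^Jr_j\operatorname{dist}(m,K_j). \tag{6}$$
This suffices. By Proposition 5(ii), $-\Lambda-Cr^2$ is then a sum of affine minorants $-\Lambda_j$ of the functions $Cr_j\operatorname{dist}(\cdot,K_j)$, and these have the required properties.

*Step 1: Reduction to small $\rho$.* For each $j$ we have $|m-z|\le r_j+\rho^2/r_j$. Let $\rho_0\in{]0,1]}$ be a small constant depending on $\Sigma$. If $\rho\ge\rho_0$, then $j=J$ gives $|m-z|\le C\rho^2$, and (6) follows from (5). So assume $\rho<\rho_0$. Choosing $j$ with $\rho/2<r_j\le\rho$ gives $|m-z|\le3\rho$.

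*Step 2: A convex combination close to $m$.* Number the polytopes $X_1,\dots,X_N$ of $\Sigma$ so that their distances from $z$ satisfy $0=a_1\le\dots\le a_N$. Let $m_i$ be the point of $\operatorname{conv}(X_1\cup\dots\cup X_i)$ nearest to $m$, and let $\eta_i=|m-m_i|$. The $\eta_i$ are nonincreasing, and
$$\eta_i\le3\rho,\qquad\eta_N\le2\rho^2,\qquad a_{i+1}\eta_i\le C\rho^2. \tag{7}$$
The first two bounds follow from $z\in X_1$ and $r_J>1/2$. The third follows from the first if $a_{i+1}\le r$. Otherwise, take the largest $j\le J$ with $r_j<a_{i+1}$. Then $a_{i+1}\le Cr_j$ and $K_j\subset\operatorname{conv}(X_1\cup\dots\cup X_i)$, so $\eta_i\le\rho^2/r_j$.

Represent $m_i$ by convex weights on the vertices of $X_1,\dots,X_i$, listing the vertices of each polytope separately. Since $|m_{i+1}-m_i|\le2\eta_i$, Proposition 5(i) lets us choose the weights for $m_{i+1}$ within $C\eta_i$ of those for $m_i$. Only finitely many constraint matrices occur, so $C$ depends only on $\Sigma$. Grouping the final weights by polytope gives a convex combination
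$$m_N=\sum_{i=1}^N\theta_ip_i,\qquad p_i\in X_i,\qquad\theta_i\le C\eta_{i-1}\ \text{ for }i\ge2. \tag{8}$$
In particular $|p_1-z|\le C\rho$, and $\theta_1\ge1/2$ if $\rho_0$ is small enough.

*Step 3: A lower bound at each $p_i$.* Let $\lambda=\max\{\Lambda(p_1),0\}$. Fix $i\ge2$ and put $s=a_i+\rho+\sqrt\lambda$. We claim that $\Lambda(p_i)\ge-Cs$.

Since $\Lambda\ge-C$ on $\Sigma$, we may assume that $s$ is below a small constant. As $\operatorname{dist}(p_1,X_i)\le Cs$, Lemma 8 gives $q\in X_i$ with $|q-p_1|\le Cs$ and $2p_1-q\in X_1$. The points $2p_1-q$ and $(1-s)q+sp_i$ lie in $\Sigma$, within $Cs$ of $z$. Applying (5) to each gives
$$\Lambda(q)=2\Lambda(p_1)-\Lambda(2p_1-q)\le Cs^2,\qquad(1-s)\Lambda(q)+s\Lambda(p_i)\ge-Cs^2.$$
These two bounds prove the claim.

Finally, (5) gives $\theta_1\Lambda(p_1)\ge\lambda/2-C\rho^2$. Combining this with (7), (8), and the claim,
$$\Lambda(m)\ge\frac\lambda2-C\rho^2-C\sum_{i\ge2}\eta_{i-1}\big(a_i+\rho+\sqrt\lambda\big)\ge\frac\lambda2-C\rho\sqrt\lambda-C\rho^2\ge-C\rho^2.\qquad∎$$

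*Proof of Theorem 7.* Constants in this proof depend only on the norm. We first show that, for sufficiently small $\beta_0\in{]0,1]}$, no strongly monotone matrix $A$ with $\|A\|\le\beta_0$ has $\|\mathsf R_A\|=1$. Suppose that $A$ is such a matrix, with parameter $c\in{]0,\beta_0]}$.

*Step 1: An extremal pair.* Choose unit vectors $x_+$ and $x_-=\mathsf R_Ax_+$. Choose $f_-$ with $(x_-,f_-)\in\Gamma_1$, and put $f_+=\mathsf R_A^\top f_-$. Then $\langle x_+,f_+\rangle=1$ and $\|f_+\|_*\le1$, so $(x_+,f_+)\in\Gamma_1$.

The midpoints $y=\frac12(x_++x_-)$ and $g=\frac12(f_++f_-)$ satisfy
$$x_\pm=y\pm Ay,\qquad f_\pm=g\mp A^\top g,\qquad\|y\|\ge\tfrac12.$$
Define
$$u=y+g,\qquad v=Ay,\qquad w=Ay-A^\top g,\qquad e=P(u)-y.$$
Since $u\pm w=x_\pm+f_\pm$, we have $P(u\pm w)=y\pm v$. Also $|u|\le C$ and $|v|,|w|,|e|\le C\beta_0$. By (3),
$$E(u+w)-E(u-w)=\langle u,v\rangle+\langle w,y\rangle=2\langle v,y\rangle. \tag{9}$$

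*Step 2: Linearization.* Consider the affine function
$$\Lambda(u',x)=\langle v,u'\rangle-\langle w,x\rangle-\langle v,g\rangle.$$
For $x=P(u')$ and $f=u'-x$, it equals $\langle Ax,f\rangle-\langle A(x-y),f-g\rangle$. Here $|x-y|$ and $|f-g|$ are at most $2|u'-u|+|e|$, and $\|x\|^2\ge\frac18-\|x-y\|^2$. Hence (2) gives
$$\Lambda(u',P(u'))-\frac c8\ge-C\beta_0\big(|u'-u|^2+|e|^2\big).$$

Let $\Sigma$ be the graph of $P$ over a fixed cube that contains $B(u,1)$ for all possible $u$. By Proposition 5(iii), $\Sigma$ is a finite union of polytopes. For small $\beta_0$ we may pick any $r\in{]4|e|,1]}$ and apply Lemma 9 to $(\Lambda-c/8)/(C\beta_0)$ at $z=(u,P(u))$. We obtain vectors $v_j,w_j$ and scalars $b_j$ with
$$\sum_jv_j=v,\qquad\sum_jw_j=w,\qquad\sum_jb_j=\langle v,g\rangle+\frac c8-C\beta_0r^2,$$
such that
$$\langle w_j,P(u')\rangle\le\langle v_j,u'\rangle-b_j\qquad\text{whenever }|u'-u|\le r_j/2. \tag{10}$$
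Moreover, $|w_j|\le C\beta_0r_j\le r_j/8$ for small $\beta_0$.

*Step 3: Integration along two mirror paths.* For $t\in[0,1]$, put $s_j(t)=w_0+\dots+w_{j-1}+tw_j$. Then $|s_j(t)|\le r_j/4$, so (10) applies at both $u-e+s_j(t)$ and $u-s_j(t)$. Add these two inequalities, integrate in $t$, and sum over $j$. The terms $\langle v_j,s_j(t)\rangle$ cancel, and $P=\nabla E$ gives
$$E(u+w-e)-E(u-e)+E(u)-E(u-w)\le2\langle v,y\rangle-\langle v,e\rangle-\frac c4+C\beta_0r^2.$$
Since $E$ is convex with $1$-Lipschitz gradient,
$$E(u+w-e)\ge E(u+w)-\langle y+v,e\rangle,$$
$$E(u-e)\le E(u)-\langle y+e,e\rangle+\tfrac12|e|^2.$$
Substituting these bounds and (9) yields
$$\tfrac12|e|^2+\tfrac14c\le C\beta_0r^2.$$
Let $r\downarrow4|e|$. If $\beta_0$ is so small that $16C\beta_0\le1/2$, we obtain $c\le0$, a contradiction.

*Step 4: Conclusion.* Let $A$ be strongly monotone with $\|A\|\le\beta_0$. For small $\alpha>0$ we have $\|\mathsf R_{\alpha A}\|=1+2\alpha\mu(-A)+o(\alpha)<1$. This norm is continuous in $\alpha$ and never equals one on $]0,1]$, so $\|\mathsf R_A\|<1$. Passing to limits,
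$$\|\mathsf R_A\|\le1\quad\text{for every monotone }A\text{ with }\|A\|\le\beta_0. \tag{11}$$

Now set $\beta=\beta_0/2$, let $A$ be as in Lemma 2, and let $\alpha\ell\le\beta$. Put $M=\alpha A$, $t=\alpha c/2$, and
$$A'=(M-tI)(I-tM)^{-1}=(M-tI)+t(M-tI)M(I-tM)^{-1}.$$
The first summand is monotone with parameter $t$. The second has norm at most $t$, because $\|M\|\le1/2$ and $t\le1/4$. Thus $A'$ is monotone and $\|A'\|\le\beta_0$. Since $\mathsf R_{A'}=\frac{1+t}{1-t}\mathsf R_{\alpha A}$, the theorem follows from (11) and Lemma 2. ∎

## IV. Converse Results for Semialgebraic Norms

### A. Classification

**Theorem 10 (Converse for semialgebraic norms).** *Suppose the norm is semialgebraic.*

*(i) If it is not PLQ, there are a monotone matrix $A$ and $\varepsilon>0$ such that $\|\mathsf R_{\alpha A}\|\ge1+\varepsilon\alpha^3$ for all small $\alpha>0$.*

*(ii) If it is not polyhedral, there are a monotone matrix $A$ and $\varepsilon>0$ such that $\|I-\alpha A\|\ge1+\varepsilon\alpha^2$ for all small $\alpha>0$.*

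*Consequently, all Lipschitz monotone operators have nonexpansive reflected resolvents for small steps if and only if the norm is PLQ. They all have nonexpansive forward steps for small steps if and only if it is polyhedral.*

By Proposition 5(iv) and homogeneity, there is a dense open semialgebraic cone $U\subset\mathbb R^n\setminus\{0\}$ on which $P$ is analytic and the ranks of $S:=DP$ and $I-S$ are locally constant. The matrix $S$ is symmetric, with eigenvalues in $[0,1]$.

To prove Theorem 10, we build monotone matrices that follow a prescribed direction in $\Gamma_1$. Step 2 below adapts a curve selection argument from stratification theory; compare [16].

**Lemma 11 (Tangent monotone matrices).** *Suppose the norm is semialgebraic. Let $u:T\to U$ be an analytic semialgebraic curve on an open interval, with $\|P(u(t))\|=1$. Put $y=P(u)$ and $f=u-y$. Then at some $t\in T$ there is a monotone matrix $A$ with*
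$$Ay=\dot y,\qquad A^\top f=-\dot f. \tag{12}$$

*Proof.* The pairing $\langle y(t'),f(t'')\rangle$ is at most one, with equality when $t'=t''$. Therefore
$$\langle\dot y,f\rangle=\langle y,\dot f\rangle=0. \tag{13}$$
After shrinking $T$, Proposition 5(iv) gives an analytic semialgebraic orthonormal eigenbasis $e_i(t)$ of $S(u(t))$, with eigenvalues $\lambda_i(t)$. For $(x,g)\in\Gamma_1$, write $\xi=x-y$ and $\phi=g-f$, with coordinates $\xi_i,\phi_i$ in this basis. Set
$$\gamma=\langle\xi,\phi\rangle=(1-\langle x,f\rangle)+(1-\langle y,g\rangle).$$
Both summands are nonnegative. Constants below may depend on $t$, but not on $(x,g)$.

*Step 1: $|\xi_i\phi_i|\le C\gamma$ for every $i$.* The fiber $P^{-1}(y)=y+\partial Q(y)$ is convex. By the constant rank theorem, near $u$ it is a manifold with tangent space $\ker S$ at $u$. It therefore contains a neighborhood of $u$ in $u+\ker S$.

So $(y,f+\nu)\in\Gamma$ for all small $\nu\in\ker S$, and (1) gives $\langle\xi,\nu\rangle\le\gamma$. Hence $|\xi_i|\le C\gamma$ when $\lambda_i=0$. The same argument for $\mathsf{Id}-P$ gives $|\phi_i|\le C\gamma$ when $\lambda_i=1$.

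Next, apply (1) to $(x,g)$ and the point of $\Gamma$ parametrized by $u+h$. For small $h$,
$$0\le\gamma-\langle h,b\rangle+C|h|^2,\qquad b:=(I-S)\xi+S\phi.$$
Since $b$ is bounded, we may take $h$ to be a small fixed multiple of $b$, which gives $|b|^2\le C\gamma$. When $0<\lambda_i<1$, it follows that $4\lambda_i(1-\lambda_i)\xi_i\phi_i\le b_i^2\le C\gamma$.

As $\xi$ and $\phi$ are bounded, $\xi_i\phi_i\le C\gamma$ in all three cases. These products sum to $\gamma\ge0$, so their absolute values obey a bound of the same form.

*Step 2: Choice of $t$.* Let $\Omega=\sum_i\dot e_ie_i^\top$ and
$$\Theta=\langle\dot y,g\rangle-\langle x,\dot f\rangle+\langle\Omega\xi,\phi\rangle.$$
We claim that, for some $t$, $|\Theta|\le C\gamma$ on all of $\Gamma_1$.

Otherwise, there is a semialgebraic selection $(x,g)(t,s)\in\Gamma_1$ on $T\times{]0,1[}$ with $|\Theta|>\gamma/s$. After shrinking $T$ and the range of $s$, the bounded functions $\xi_i$ and $\psi=1-\langle x,f\rangle$ are analytic and satisfy (4). Differentiating $x=y+\sum_i\xi_ie_i$ gives
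$$\partial_tx=\dot y+\Omega\xi+\sum_i(\partial_t\xi_i)e_i.$$
As in (13), $\langle\partial_tx,g\rangle=0$. Therefore
$$\partial_t\psi=\langle\partial_tx,\phi\rangle-\langle x,\dot f\rangle=\Theta+\sum_i(\partial_t\xi_i)\phi_i.$$
For fixed $t$, (4) and Step 1 give $|\Theta|\le C(\psi+\sum_i|\xi_i\phi_i|)\le C\gamma$. This contradicts $|\Theta|>\gamma/s$ for small $s$.

*Step 3: The matrix.* At the chosen $t$, define
$$\Pi=I-yf^\top,\qquad A_0=\dot yf^\top-y\dot f^\top+\Pi\Omega\Pi.$$
Both $\langle x,f\rangle$ and $\langle y,g\rangle$ equal $1+O(\gamma)$. Thus $\Pi x=\xi+O(\gamma)$ and $\Pi^\top g=\phi+O(\gamma)$, and so
$$\langle A_0x,g\rangle=\Theta+O(\gamma)=O(\gamma).$$

To test (2), we may replace $(x,g)$ by $(-x,-g)$. We may therefore assume that $\sigma=\frac12(\langle x,f\rangle+\langle y,g\rangle)$ lies in $[0,1]$. Then
$$\langle\Pi x,g\rangle=1-\langle x,f\rangle\langle y,g\rangle\ge1-\sigma^2\ge1-\sigma=\gamma/2.$$
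Hence $A=A_0+L\Pi$ is monotone for large $L$. It satisfies (12) because of (13) and $\Pi y=\Pi^\top f=0$. ∎

*Proof of Theorem 10.* Take a curve and a matrix as in Lemma 11, and shift time so that (12) holds at $t=0$. Differentiating (13) gives $\langle\ddot y,f\rangle=\langle y,\ddot f\rangle=-\langle\dot y,\dot f\rangle$. Hence
$$\|I-\alpha A\|\ge\langle y-\alpha\dot y,f(-\alpha)\rangle=1+\tfrac12\langle\dot y,\dot f\rangle\alpha^2+O(\alpha^3). \tag{14}$$

For the reflected resolvent, put $\tau=\langle\ddot y,\dot f\rangle-\langle\dot y,\ddot f\rangle$. Differentiating (13) twice gives $\langle y^{(3)},f\rangle-\langle y,f^{(3)}\rangle=-\tau$. By (12),
$$a:=(I+\alpha A)^{-1}y(\alpha)=y+\tfrac{\alpha^2}2\ddot y+\alpha^3\big(\tfrac16y^{(3)}-\tfrac12A\ddot y\big)+O(\alpha^4),$$
$$b:=(I+\alpha A^\top)^{-1}f(-\alpha)=f+\tfrac{\alpha^2}2\ddot f-\alpha^3\big(\tfrac16f^{(3)}+\tfrac12A^\top\ddot f\big)+O(\alpha^4).$$
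We have $\langle\mathsf R_{\alpha A}y(\alpha),f(-\alpha)\rangle=\langle a,b\rangle-\alpha^2\langle Aa,A^\top b\rangle$. In this expression the terms of order $\alpha^2$ cancel, and the coefficient of $\alpha^3$ is $-\tau/6+\tau/2$. Thus
$$\|\mathsf R_{\alpha A}\|\ge1+\tfrac13\tau\alpha^3+O(\alpha^4). \tag{15}$$
Since $y=\nabla E(u)$ and $f=u-y$, the two coefficients are
$$\langle\dot y,\dot f\rangle=\langle\dot u,S(I-S)\dot u\rangle,\qquad\tau=D^3E(u)[\dot u,\dot u,\dot u].$$
We apply these estimates to the curves $u(t)=(u_0+th)/\|P(u_0+th)\|$, where $u_0\in U$ and $\|P(u_0)\|=1$. They are analytic near $t=0$, because $\|P(u)\|^2=\langle P(u),u-P(u)\rangle$.

*Statement (i).* Suppose first that $D^3E=0$ on $U$. Then $P$ is linear on each component of $U$. By continuity, at every point $P$ agrees with one of finitely many linear maps. For each pair of distinct maps, choose a hyperplane containing the kernel of their difference. By connectedness, $P$ is linear on each open cell of the resulting arrangement, and hence on its closure. By Proposition 5(iii), the norm is PLQ.

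So if the norm is not PLQ, there are $u_0$ and $h$ with $D^3E(u_0)[h,h,h]>0$. Homogeneity gives $D^3E(u_0)[u_0,\cdot,\cdot]=0$, and $\dot u(0)-h$ is a multiple of $u_0$. Hence $\tau>0$ on an interval around $t=0$. Apply Lemma 11 on this interval and use (15).

*Statement (ii).* Let $W=S(I-S)$, which is positive semidefinite. Suppose that at some $u_0\in U$ on the level set $\{\|P(\cdot)\|=1\}$, a tangent vector $h$ has $\langle h,Wh\rangle>0$. Then Lemma 11 and (14) give the claim in the same way.

Otherwise, $W$ vanishes on the tangent hyperplane at every such $u_0$. Since $\langle u_0,Wu_0\rangle=\|P(u_0)\|^2=1$, the matrix $W$ has rank one, and
$$\mathbb R^n=\mathbb Ru_0\oplus\ker S\oplus\ker(I-S).$$
For $\nu$ in either kernel, $u\mapsto\langle\nu,S(u)\nu\rangle$ has an extremum at $u_0$, so $D^3E(u_0)[\nu,\nu,\cdot]=0$. Together with $D^3E(u_0)[u_0,\cdot,\cdot]=0$, this makes every term in the expansion of $D^3E(u_0)[h,h,h]$ vanish. Thus $D^3E=0$ on $U$.

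As above, $P$ is then linear on finitely many full-dimensional polyhedral cones covering $\mathbb R^n$. On each of them, $\|P(u)\|^2=\langle u,Wu\rangle$ is the square of a linear form. The unit sphere, being the image of $\{\|P(\cdot)\|=1\}$ under $P$, is therefore a finite union of polytopes. So the norm is polyhedral. ∎

### B. Two Examples

The first example shows that the quadratic pieces must be separated by flat interfaces.

**Example 12 (An $\ell_\infty$-sum of Euclidean blocks).** On $\mathbb C\times\mathbb R$, take $\|(z,s)\|=\max\{|z|,|s|\}$. Its square has two quadratic pieces, separated by a circular cone. With $a=1+\mathrm i$, the linear map $A(z,s)=(az-s,0)$ is monotone. For every $\alpha>0$,
$$|1+\alpha a|-|1-\alpha a|=\frac{4\alpha}{|1+\alpha a|+|1-\alpha a|}<2\alpha,$$
and therefore
$$\|\mathsf R_{\alpha A}\|=\frac{|1-\alpha a|+2\alpha}{|1+\alpha a|}>1.$$
By contrast, Theorem 7 applies to every $\ell_2$-sum of $\ell_\infty$ blocks.

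The second shows that Theorem 10 fails for general norms. It is in the spirit of the nonpolyhedral cones in [7], with a step size that is uniform over all operators.

**Example 13 (A ball with infinitely many edges).** Let $D=\{\pm2^{-j}\mid j\ge0\}$ and $x_t=(t,1-t^2)$. Take as unit ball the closed convex hull of $\{\pm x_t\mid t\in D\}$. It has infinitely many isolated extreme points, so the norm is not semialgebraic, and hence not PLQ.

For $s\in D$ with $|s|\le1/2$, the edge $[x_s,x_{2s}]$ has normal $f_s=(3s,1)/(1+2s^2)$, and
$$1-\langle x_t,f_s\rangle=\frac{(t-s)(t-2s)}{1+2s^2}.$$
Let $A=(a_{ij})$ be monotone with $\|A\|\le1$. Uniformly in $A$,
$$q(t,s):=(1+2s^2)\langle Ax_t,f_s\rangle=a_{22}+a_{21}t+3a_{12}s+O(s^2+t^2).$$
By (2), $q\ge0$ at the four points $\pm(s,s)$ and $\pm(2s,s)$. Hence $a_{22}\ge0$ and $|s|(|a_{12}|+|a_{21}|)\le C(a_{22}+s^2)$. Optimizing over $s$ gives $|a_{12}|+|a_{21}|\le C\sqrt{a_{22}}$, so $q(t,s)\ge-C(s^2+t^2)$.

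For $t\in D\setminus\{s,2s\}$, we have $(t-s)(t-2s)\ge(s^2+t^2)/C$. It follows that $\langle(I-\alpha A)x_t,f_s\rangle\le1$ for all $t$, all $s$, and all $\alpha\le\beta$, with $\beta\in{]0,1]}$ independent of $A$. The remaining vertices $-x_t$, with $|t|\le1/2$, satisfy $\langle-x_t,f_s\rangle\le0$ and so obey the same bound. Thus $\|I-\alpha A\|\le1$, and consequently $\|\mathsf R_{\alpha A}\|\le1$, for all $\alpha\le\beta$.

## V. Application to Finding Zeros

### A. Contraction Factors

For $\kappa\ge1$, let $\mathcal F_\kappa$ be the set of $1$-Lipschitz operators that are monotone with parameter $1/\kappa$. The best guaranteed contraction factors of the forward step and Cayley methods, over steps $\alpha\le1/\ell=1$, are
$$\rho_{\rm F}(\kappa)=\inf_{0<\alpha\le1}\sup_{\mathsf F\in\mathcal F_\kappa}\operatorname{Lip}(\mathsf{Id}-\alpha\mathsf F),\qquad\rho_{\rm C}(\kappa)=\inf_{0<\alpha\le1}\sup_{\mathsf F\in\mathcal F_\kappa}\operatorname{Lip}(\mathsf R_{\alpha\mathsf F}).$$

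| Semialgebraic norm | $1-\rho_{\rm F}(\kappa)$ | $1-\rho_{\rm C}(\kappa)$ |
|---|---|---|
| Polyhedral | $\Theta(\kappa^{-1})$ | $\Theta(\kappa^{-1})$ |
| PLQ, not polyhedral | $\Theta(\kappa^{-2})$ | $\Theta(\kappa^{-1})$ |
| Not PLQ | $\Theta(\kappa^{-2})$ | $\Theta(\kappa^{-3/2})$ |

**Table I.** One-step contraction factors as $\kappa\to\infty$. The implied constants depend on the norm.

**Theorem 14 (Three regimes).** *Every semialgebraic norm satisfies the estimates in Table I.*

*Proof.* Let $c=1/\kappa\le1/2$. The operator $c\,\mathsf{Id}$ shows that $1-\rho_{\rm F}$ and $1-\rho_{\rm C}$ are at most $2c$. Lemma 6 and Theorem 7 then give the three entries of order $\kappa^{-1}$.

For any norm and any matrix $A\in\mathcal F_\kappa$, we have $\|e^{-tA}\|\le e^{-ct}$. Comparing power series gives, for $\alpha\le1/2$,
$$\|I-\alpha A\|\le e^{-\alpha c}+C\alpha^2,\qquad\|\mathsf R_{\alpha A}\|\le e^{-2\alpha c}+C\alpha^3.$$
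The first estimate is as in [2, Lemma 19]. Take $\alpha$ to be a small multiple of $c$ and of $\sqrt c$, respectively. By Lemma 2, $1-\rho_{\rm F}\ge c^2/C$ and $1-\rho_{\rm C}\ge c^{3/2}/C$.

Conversely, take $A$ from Theorem 10, with lower bound $1+\varepsilon\alpha^m$, where $m\in\{2,3\}$. After scaling $A$ down and adjusting $\varepsilon$, we have $\|A\|\le1/2$, and the bound holds for all $\alpha\le1$. Then $A+cI\in\mathcal F_\kappa$. Replacing $A$ by $A+cI$ changes the forward step by $\alpha c$ in norm. By the resolvent identity, it changes the reflected resolvent by at most $2\alpha c$. The remaining entries follow from
$$1+\varepsilon\alpha^m-2\alpha c\ge1-Cc^{m/(m-1)}.\qquad∎$$

### B. Sums of Monotone Operators

**Theorem 15 (Peaceman–Rachford and Douglas–Rachford splitting).** *Let the norm be PLQ, with $\beta$ as in Theorem 7. Let $\mathsf F$ and $\mathsf G$ be monotone and $\ell$-Lipschitz, let $\alpha\in{]0,\beta/\ell]}$, and put $\mathsf T=\mathsf R_{\alpha\mathsf F}\circ\mathsf R_{\alpha\mathsf G}$.*

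*(i) If $\mathsf F$ has parameter $c>0$, then $\mathsf T$ is a contraction with factor $(2-\alpha c)/(2+\alpha c)$. For $z_{k+1}=\mathsf T(z_k)$, the points $\mathsf J_{\alpha\mathsf G}(z_k)$ converge linearly to the unique zero of $\mathsf F+\mathsf G$.*

*(ii) If $\mathsf F+\mathsf G$ has a zero and $z_{k+1}=\frac12(z_k+\mathsf T(z_k))$, then $\mathsf J_{\alpha\mathsf G}(z_k)$ converges to a zero, and $\|z_k-\mathsf T(z_k)\|=O(1/\sqrt k)$.*

*Proof.* The fixed points of $\mathsf T$ are exactly the points $x+\alpha\mathsf G(x)$ with $(\mathsf F+\mathsf G)(x)=0$. Statement (i) follows from Theorem 7 and the Banach fixed point theorem. In statement (ii), $\mathsf T$ is nonexpansive by Theorem 7 and has a fixed point. Its Krasnosel'skii–Mann iterates on $\mathbb R^n$ therefore converge to a fixed point [17], with residual $O(1/\sqrt k)$ [18]. ∎

## VI. Conclusion

For Lipschitz operators and small steps, the Euclidean and the $\ell_1$/$\ell_\infty$ theories of reflected resolvents are special cases of one theory for piecewise linear-quadratic norms. Among semialgebraic norms, this class cannot be enlarged. The converse results concern one-step Lipschitz constants in the given norm, and do not assert that the iterations diverge.

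Three questions remain open: (i) explicit values of $\beta$ for families such as $\ell_2$-sums of $\ell_\infty$ blocks, since our proof passes through Hoffman constants, (ii) a geometric description of the admissible norms that are not semialgebraic, and (iii) an analogue of Theorem 7 for other implicit Runge–Kutta methods.
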